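# "Real" Wyner-Ziv Codes: The Limits of Encoders with Convex Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dey, Jaggi and Langberg showed that quantized real linear measurements achieve the Slepian-Wolf rate-region over finite alphabets. Such encoders have convex cells. We prove converses for all encoders with convex cells, at every block-length and with any decoder, for continuous i.i.d. sources under squared error. If the source has finite variance and finite differential entropy given the side information, the rate saved by the side information tends to zero with the distortion. For a jointly Gaussian pair we find the exact distortion-rate function, which is attained by ordinary quantization and time-sharing. For Gaussian networks we give a necessary and sufficient condition for ordinary quantization to minimize the entire error covariance matrix among codes with convex cells. The Gaussian converses rest on the reverse log-Sobolev inequality.

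## I. Introduction

The theorems of Slepian and Wolf [1] and of Wyner and Ziv [2] show that an encoder can profit from data that only the decoder sees. Their proofs use binning, in which one message stands for many source sequences scattered through the space. Dey, Jaggi and Langberg [3] found that over finite alphabets no separate binning step is needed. Their *Real Slepian-Wolf Codes* (RSWCs) multiply the source by a real matrix and quantize each output into intervals. The real vectors that produce a given message form a convex polyhedron, and yet the code obtains the whole Slepian-Wolf saving.

It is suggested in [3] that these techniques may extend to other problems of information theory and to compressed sensing. The natural test is a continuous source, for which a linear map followed by analog-to-digital conversion is the standard encoder. Can such an encoder also do the work of binning when the block-length is large?

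In this work we show that convexity alone rules this out at high resolution, and for Gaussian sources at every rate. Call a code *convex* if each message corresponds to a convex set of source vectors. We consider i.i.d. sources under squared error and place no restriction on the decoder.

First, let $Y$ have finite variance and finite differential entropy given the side information $X$. As the distortion tends to zero, the rate that convex codes save by using $X$ tends to zero. For finite alphabets the same saving tends to $I(X;Y)$, by [3].

Second, for jointly Gaussian $(X,Y)$ we determine the best performance of convex codes at every rate. The optimal scheme quantizes a fraction of the samples with an ordinary vector quantizer and ignores the rest. For example, let $Y$ have unit variance, let the squared correlation be $0.99$, and let the target distortion be $0.0025$. Wyner-Ziv coding needs $1$ bit per sample. Convex codes need about $4.04$ bits, while $4.33$ bits suffice with no side information at all.

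Third, for any number of separately encoded, jointly Gaussian sources, we find exactly when ordinary quantization is the best convex code for all linear functions of the sources at once. For two sources with correlation $\rho$, this holds at all positive rates if and only if $|\rho|\le 1/2$.

Section II reviews earlier work and the tools we use. Section III defines convex codes and states the results. Sections IV and V prove the results for one encoder, and Section VI treats networks. Section VII lists what remains open.

## II. Background and Definitions

Logarithms are natural. Differential entropy is denoted by $h$, and equals $-\infty$ when there is no density. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

### A. Wyner-Ziv coding for i.i.d. sources

**Problem Statement:** The sequence $(\mathbf X,\mathbf Y)$ consists of $n$ independent copies of $(X,Y)$, where $Y$ is real and $X$ takes values in a Euclidean space. An encoder $f:\mathbb R^n\to\mathbb N$ produces the message $U=f(\mathbf Y)$. A decoder computes $\hat{\mathbf Y}$ from $(U,\mathbf X)$. The *rate* is $H(U)/n$ and the *distortion* is $E\|\mathbf Y-\hat{\mathbf Y}\|^2/n$. Both are assumed finite. Since rate is measured by entropy, our converses cover fixed-length and variable-length codes.

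A pair $(R,D)$ is *achievable* if, for every $\epsilon>0$, some code has rate at most $R+\epsilon$ and distortion at most $D+\epsilon$. We write $R_Y(D)$ for the rate-distortion function without side information.

A *Gaussian pair with parameter* $\nu\in(0,1)$ is a zero-mean jointly Gaussian pair with unit variances and $\operatorname{Var}(Y|X)=\nu$.

**Theorem 1 ([2]).** *For a Gaussian pair with parameter $\nu$, the least distortion achievable at rate $R$ is $\nu e^{-2R}$.*

For smooth sources, the rate that unrestricted codes save by using $X$ tends to $I(X;Y)$ as $D\to0$. With several encoders one obtains a region of Slepian-Wolf type [4], [5].

### B. Real codes over finite alphabets

A *real encoder* computes $\mathbf G\mathbf Y$ for a real matrix $\mathbf G$, and quantizes each component using a partition of $\mathbb R$ into intervals.

**Theorem 2 ([3, Theorem 3]).** *If $X$ and $Y$ take values in finite subsets of $\mathbb R$, then at every rate above $H(Y|X)$ there are real encoders from which $\mathbf Y$ can be recovered, given $\mathbf X$, with vanishing probability of error.*

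### C. Other restricted codes

Optimal scalar quantizers in networks may need disconnected cells [6]. Lower bounds for scalar codes with side information appear in [7]. High-rate quantization followed by an ideal Slepian-Wolf code is analyzed in [8]; there the rate is $H(U|\mathbf X)/n$, so binning is built in. Over $\mathbb F_2$, linear encoders fail to achieve the rate-distortion function, by a theorem of Ancheta; see Wu [9] for this result and recent progress. We know of no earlier bound, valid at all block-lengths, that separates convex codes from Wyner-Ziv codes.

The schemes that meet our converses are known. Random spherical codes [10] behave like Gaussian test channels when their output is used for estimation [11], [12]. The curve in Theorem 5 appears in Weissman and El Gamal [13] as an achievable bound for a different problem, in which the decoder uses $\mathbf X$ causally. Our contribution is the converses.

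### D. Log-concavity

Prékopa's theorem [14] states that marginals of log-concave functions are log-concave. Its consequence for the likelihoods of quantizers with convex cells is observed in [15]. We also use the reverse log-Sobolev inequality of Artstein-Avidan, Klartag, Schütt and Werner. It follows from the functional Blaschke-Santaló inequality.

**Theorem 3 ([16], [17, Theorem 1]).** *If $\mathbf S$ has density $e^{-\psi}$ on $\mathbb R^n$, with $\psi$ smooth and convex, then*
$$h(\mathbf S)\le \frac n2\ln(2\pi e)-\frac12E\ln\det\nabla^2\psi(\mathbf S).$$

## III. Convex Code Model

**Convex Encoder:** An encoder $f$ is *convex* if every cell $f^{-1}(u)$ is a convex Borel set. Every real encoder is convex, whatever its matrix and intervals. So is every nearest-neighbor quantizer, with ties resolved by the smallest index. The condition concerns the transmitted message: a quantizer followed by a binning stage is in general not convex.

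**Decoder:** The decoder may be any measurable function.

Let $R_{\rm cvx}(D)$ and $D_{\rm cvx}(R)$ be the least rate and the least distortion achievable by convex codes. A product of convex cells is convex, so time-sharing is allowed. The achievable set is therefore closed and convex. It follows that this set also contains the average performance of any random convex code. Thus random matrices and dither, known to the decoder, are covered.

Our first result shows that Theorem 2 has no high-resolution analogue for continuous sources.

**Theorem 4.** *Suppose that $EY^2<\infty$ and $h(Y|X)>-\infty$. There is a nondecreasing function $\eta$, depending only on the law of $(X,Y)$, with $\eta(D)\to0$ as $D\to0$, for which the following holds. Every convex code, of any block-length, with distortion at most $D\in(0,1)$ has rate at least*
$$h(Y)-\tfrac12\ln(2\pi eD)-\eta(D).$$
*Moreover, $R_Y(D)-R_{\rm cvx}(D)\to0$ as $D\to0$.*

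For the Gaussian results, write $q=e^{2R}-1$ and define
$$d_\nu(R)=\frac1{1/\nu+q},\qquad \beta(R)=\frac{(1+q)\ln(1+q)-q}{q^2}.$$
On $(0,\infty)$ the function $\beta$ decreases strictly from $1/2$ to $0$ (Lemma 11). If $\nu<1/2$, let $r_\nu$ solve $\beta(r_\nu)=\nu$. Otherwise let $r_\nu=0$. Put
$$d^*_\nu(R)=\begin{cases}\nu-\dfrac{R}{r_\nu}\big(\nu-d_\nu(r_\nu)\big),&0\le R<r_\nu,\\[2mm] d_\nu(R),&R\ge r_\nu.\end{cases}$$

**Theorem 5.** *For a Gaussian pair with parameter $\nu$, $D_{\rm cvx}(R)=d_\nu^*(R)$ for all $R\ge0$. This is strictly larger than $\nu e^{-2R}$ whenever $R>0$.*

The loss in rate is unbounded, since $r_\nu\to\infty$ as $\nu\to0$ and $d_\nu^*(R)\ge\nu(1-R/r_\nu)$ for $\nu<1/2$. The theorem also shows how far from convex a good code must be.

**Corollary 6.** *For a Gaussian pair with parameter $\nu$, suppose that each cell of a rate-$R$ encoder is a disjoint union of at most $k$ convex Borel sets. Then the distortion is at least $d_\nu^*(R+n^{-1}\ln k)$. In particular, approaching the Wyner-Ziv distortion at a fixed positive rate requires $k$ to be exponential in $n$.*

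Next consider $L$ sources $Y_1,\dots,Y_L$, each with its own convex encoder, and one decoder that receives all the messages. Arrange the source sequences as the rows of an $L\times n$ matrix $\mathbf Y$. The *error matrix* of a code is
$$\tfrac1nE(\mathbf Y-\hat{\mathbf Y})(\mathbf Y-\hat{\mathbf Y})^T.$$
A matrix $K$ is *achievable* at rates $R_1,\dots,R_L$ if, for every $\epsilon>0$, some convex code has rates at most $R_i+\epsilon$ and error matrix $\preceq K+\epsilon I$. The set of achievable tuples is again closed and convex.

**Theorem 7.** *Let $(Y_1,\dots,Y_L)$ be zero-mean Gaussian, with positive definite covariance $\Sigma$ and unit variances. Fix positive rates $R_i$, and put*
$$Q=\operatorname{diag}(e^{2R_i}-1),\qquad B=\operatorname{diag}(\beta(R_i)),\qquad K_0=(\Sigma^{-1}+Q)^{-1}.$$
*Convex codes achieve $K_0$ at these rates. They achieve only matrices $K\succeq K_0$ if and only if $\Sigma\succeq B$.*

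The condition holds at all positive rates if $\Sigma\succeq I/2$. For every $\Sigma$ it holds once all rates are large enough. For two sources with correlation $\rho$ it reads
$$\rho^2\le(1-\beta(R_1))(1-\beta(R_2)).$$

The networks treated in [3] have no helpers. Our last result concerns the basic Gaussian network with helpers, in which the decoder wants only the difference of two sources.

**Theorem 8.** *Let $Y_1,Y_2$ be zero-mean jointly Gaussian, with unit variances and correlation $\rho\in(0,1)$. If both encoders are convex and have rate $R\ge0$, the least achievable mean squared error for $Y_1-Y_2$ is $2d^*_{1-\rho}(R)$.*

At high rate this is asymptotic to $2e^{-2R}$. Nested lattice codes achieve $4(1-\rho)e^{-2R}$ [18].

## IV. Proof of Theorem 4

Let $\sigma^2=\operatorname{Var}Y$. The hypotheses imply that $h(Y)$, $h(Y|X)$ and $I(X;Y)$ are finite. We split the entropy of the message as
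$$H(U)=H(U|\mathbf X)+I(U;\mathbf X).\tag{1}$$

**Bounding $H(U|\mathbf X)$:** The Gaussian maximizes entropy under a second moment constraint. So every code with distortion at most $D$ satisfies
$$H(U|\mathbf X)=h(\mathbf Y|\mathbf X)-h(\mathbf Y|U,\mathbf X)\ge n\big(h(Y|X)-\tfrac12\ln(2\pi eD)\big).\tag{2}$$

**Bounding $I(U;\mathbf X)$:** This is the term that binning removes. We show that for a convex code it is nearly $nI(X;Y)$. We begin with a continuity statement that is uniform in $n$. Semicontinuity is used in a similar way in [19].

**Lemma 9.** *There is a finite nondecreasing function $\omega$, with $\omega(d)\to0$ as $d\to0$, such that for every $n$ and every random vector $\mathbf V$ with $E\|\mathbf V-\mathbf Y\|^2\le nd$,*
$$h(\mathbf V|\mathbf X)\le n\big(h(Y|X)+\omega(d)\big),\qquad I(\mathbf X;\mathbf V)\ge n\big(I(X;Y)-\omega(d)\big).$$

**Proof:** Let $\omega(d)$ be the supremum of
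$$\max\{h(V|X)-h(Y|X),\ I(X;Y)-I(X;V)\}$$
over all real $V$, jointly distributed with $(X,Y)$, such that $E(V-Y)^2\le d$. It is nonnegative and nondecreasing. It is finite because $EV^2$ is bounded.

Suppose that $E(V_k-Y)^2\to0$. Then $(X,V_k)\to(X,Y)$ in distribution and $EV_k^2\to EY^2$. With $\gamma$ the standard Gaussian law,
$$h(V|X)=\tfrac12\ln(2\pi)+\tfrac12EV^2-\mathrm{KL}(P_{XV}\|P_X\times\gamma),$$
$$I(X;V)=\mathrm{KL}(P_{XV}\|P_X\times P_V).$$
Relative entropy is jointly lower semicontinuous under weak convergence [20]. Hence $\limsup h(V_k|X)\le h(Y|X)$ and $\liminf I(X;V_k)\ge I(X;Y)$. This shows that $\omega(d)\to0$.

For general $n$, let $J$ be an independent uniform index in $\{1,\dots,n\}$. Then $(X_J,Y_J)$ has the law of $(X,Y)$ and is independent of $J$. Also $E(V_J-Y_J)^2\le d$. The lemma follows from
$$h(\mathbf V|\mathbf X)\le\sum_jh(V_j|X_j)\le nh(V_J|X_J),$$
$$I(\mathbf X;\mathbf V)\ge\sum_jI(X_j;V_j)\ge nI(X_J;V_J),$$
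where the second line uses the fact that the $X_j$ are i.i.d. $\square$

The next lemma uses convexity. We move $\mathbf Y$ a short distance toward a second random point of its cell. Since the message is unchanged, the new point carries little information about the second point. On the other hand, an accurate decoder can recover the second point by extrapolation.

**Lemma 10.** *For every convex code with distortion at most $D$, and every $\theta\in(0,1)$,*
$$\tfrac1nI(U;\mathbf X)\ge I(X;Y)-\omega(D/\theta^2)-\omega(2\sigma^2\theta^2)+\ln(1-\theta).$$

**Proof:** Given $U$, draw $(\mathbf X',\mathbf Y')$ independently of $(\mathbf X,\mathbf Y)$ and with the same conditional law. Then $(U,\mathbf X',\mathbf Y')$ has the law of $(U,\mathbf X,\mathbf Y)$. Put
$$\mathbf W=(1-\theta)\mathbf Y+\theta\mathbf Y'.$$
Both $\mathbf Y$ and $\mathbf Y'$ lie in the convex cell of $U$, so $f(\mathbf W)=U$ almost surely. Also
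$$E\|\mathbf W-\mathbf Y\|^2=2\theta^2E\|\mathbf Y-E[\mathbf Y|U]\|^2\le2n\sigma^2\theta^2.$$

By conditional independence,
$$\begin{aligned}h(\mathbf W|U,\mathbf X,\mathbf X',\mathbf Y')&=h(\mathbf Y|U,\mathbf X)+n\ln(1-\theta)\\&=nh(Y|X)-H(U|\mathbf X)+n\ln(1-\theta).\end{aligned}\tag{3}$$
This is finite, so $h(\mathbf W|U,\mathbf X)$ and $h(\mathbf W|\mathbf X)$ are finite too. Since $U$ is a function of $\mathbf W$, Lemma 9 gives
$$\begin{aligned}h(\mathbf W|U,\mathbf X)&=h(\mathbf W|\mathbf X)-H(U|\mathbf X)\\&\le nh(Y|X)+n\omega(2\sigma^2\theta^2)-H(U|\mathbf X).\end{aligned}\tag{4}$$
Subtracting (3) from (4) yields
$$I(\mathbf X',\mathbf Y';\mathbf W|U,\mathbf X)\le n\omega(2\sigma^2\theta^2)-n\ln(1-\theta).$$
As $I(\mathbf X';\mathbf X|U)=0$ and $I(\mathbf X';U)=I(\mathbf X;U)$, the chain rule gives
$$I(\mathbf X';U,\mathbf X,\mathbf W)\le I(U;\mathbf X)+n\omega(2\sigma^2\theta^2)-n\ln(1-\theta).\tag{5}$$

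Now let $\mathbf V=(\mathbf W-(1-\theta)\hat{\mathbf Y})/\theta$. This is a function of $(U,\mathbf X,\mathbf W)$, and
$$\mathbf V-\mathbf Y'=\frac{1-\theta}{\theta}(\mathbf Y-\hat{\mathbf Y}).$$
So $E\|\mathbf V-\mathbf Y'\|^2\le nD/\theta^2$. Applying Lemma 9 to $(\mathbf X',\mathbf Y')$, we get
$$I(\mathbf X';U,\mathbf X,\mathbf W)\ge I(\mathbf X';\mathbf V)\ge n\big(I(X;Y)-\omega(D/\theta^2)\big).$$
Comparing this with (5) proves the lemma. $\square$

Take $\theta=D^{1/4}$. Then (1), (2) and Lemma 10 give the first claim of Theorem 4, with
$$\eta(D)=\omega(\sqrt D)+\omega(2\sigma^2\sqrt D)-\ln(1-D^{1/4}).$$
Letting $\epsilon\to0$ in the definition of achievability, we obtain for $D<1/2$
$$R_{\rm cvx}(D)\ge h(Y)-\tfrac12\ln(2\pi eD)-\eta(2D).$$

For the other direction, the rate-distortion theorem [21] gives codebooks that achieve $R_Y(D)$. Nearest-neighbor encoding is optimal for a given codebook, so $R_{\rm cvx}(D)\le R_Y(D)$. Let $V=Y+Z$, with $Z\sim\mathcal N(0,D)$ independent of $(X,Y)$. By Lemma 9 and data processing,
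$$h(V)=h(V|X)+I(X;V)\le h(Y)+\omega(D).$$
Hence $R_Y(D)\le I(Y;V)\le h(Y)-\frac12\ln(2\pi eD)+\omega(D)$. Altogether,
$$0\le R_Y(D)-R_{\rm cvx}(D)\le\omega(D)+\eta(2D),$$
which completes the proof of Theorem 4. $\square$

## V. Proof of Theorem 5 and Corollary 6

Put $\tau=(1-\nu)/\nu$, so that $d_\nu(R)=1/(e^{2R}+\tau)$. The following elementary lemma is proved in the Appendix.

**Lemma 11.** *The function $\beta$ decreases strictly from $1/2$ to $0$. The function $d_\nu^*$ is positive, continuous, decreasing and convex, and $d^*_\nu\le d_\nu$.*

Write $\mathbf Y=\mathbf S+\mathbf N$, where $\mathbf S=E[\mathbf Y|\mathbf X]$. The vectors $\mathbf S\sim\mathcal N(0,(1-\nu)I)$ and $\mathbf N\sim\mathcal N(0,\nu I)$ are independent, and knowing $\mathbf S$ is equivalent to knowing $\mathbf X$. We bound both terms of (1) through the same random $n\times n$ matrix, the decoder's posterior covariance.

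**Lemma 12.** *Let $U=f(\mathbf Y)$ for a convex encoder $f$, and let $A=\operatorname{Cov}(\mathbf Y|U,\mathbf S)$. Then $0\prec A\preceq\nu I$ almost surely, and*
$$H(U)\ge\tfrac12E\ln\det(A^{-1}-\tau I).$$

**Proof:** Fix a message $u$ of positive probability. Its cell $C$ has positive volume. The likelihood
$$\ell(\mathbf s)=\Pr\{U=u|\mathbf S=\mathbf s\}=(2\pi\nu)^{-n/2}\int_Ce^{-\|\mathbf y-\mathbf s\|^2/(2\nu)}\,d\mathbf y$$
is positive and smooth. It is log-concave by Prékopa's theorem. Differentiating under the integral gives
$$\nabla\ln\ell(\mathbf s)=\frac{E[\mathbf Y|u,\mathbf s]-\mathbf s}{\nu},\qquad\nabla^2\ln\ell(\mathbf s)=\frac{A(u,\mathbf s)}{\nu^2}-\frac I\nu.\tag{6}$$
Hence $A\preceq\nu I$. Also $A\succ0$, because the posterior law has a density.

**Bounding $I(U;\mathbf S)$:** Given $U=u$, the vector $\mathbf S$ has density $e^{-\psi}$, where
$$\psi(\mathbf s)=\frac{\|\mathbf s\|^2}{2(1-\nu)}-\ln\ell(\mathbf s)+\text{constant}.$$
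This function is convex. By (6),
$$\nabla^2\psi=\frac{I-\tau A}{\nu(1-\nu)},\qquad \nu I\preceq I-\tau A\preceq I.$$
Apply Theorem 3 for each $u$, average over $u$, and subtract the result from $h(\mathbf S)=\frac n2\ln(2\pi e(1-\nu))$. This gives
$$I(U;\mathbf S)\ge\tfrac12E\ln\det\frac{I-\tau A}{\nu}.\tag{7}$$

**Bounding $H(U|\mathbf S)$:** The maximum entropy bound, applied for each value of $(U,\mathbf S)$, gives $h(\mathbf Y|U,\mathbf S)\le\frac12E\ln\det(2\pi eA)$. Therefore
$$H(U|\mathbf S)=h(\mathbf Y|\mathbf S)-h(\mathbf Y|U,\mathbf S)\ge\tfrac12E\ln\det(\nu A^{-1}).\tag{8}$$
The integrands in (7) and (8) are nonnegative. Adding the two bounds proves the lemma. $\square$

We can now prove the converse. Let $a_1,\dots,a_n\in(0,\nu]$ be the eigenvalues of $A$, and put $t_j=\frac12\ln(1/a_j-\tau)$. Then $t_j\ge0$ and $a_j=d_\nu(t_j)$. Lemma 12 says that $E\sum_jt_j\le H(U)$. By Lemma 11 and Jensen's inequality,
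$$\frac1nE\operatorname{tr}A\ge\frac1nE\sum_jd^*_\nu(t_j)\ge d_\nu^*\Big(\frac1nE\sum_jt_j\Big)\ge d_\nu^*\Big(\frac{H(U)}n\Big).\tag{9}$$
The left side is the distortion of the best decoder. Since $d_\nu^*$ is continuous and decreasing, $D_{\rm cvx}(R)\ge d_\nu^*(R)$.

Achievability uses the spherical codes of [10], [12]. We include the argument in a form that also serves Section VI.

**Lemma 13.** *Let $(Y_1,\dots,Y_L,X)$ be zero-mean jointly Gaussian with $EY_i^2=1$, where the real side information $X$ may be absent. For rates $R_i\ge0$ put*
$$\alpha_i=\sqrt{1-e^{-2R_i}},\qquad V_i=\alpha_iY_i+\sqrt{1-\alpha_i^2}\,Z_i,$$
*where the $Z_i$ are standard Gaussian and independent of each other and of the sources. Convex codes with rates $R_i$ achieve the error matrix $\operatorname{Cov}(Y_1,\dots,Y_L|V_1,\dots,V_L,X)$.*

**Proof:** Independently for each $i$, draw $\lfloor e^{nR_i}\rfloor$ independent uniform points on the sphere of radius $\sqrt n$. Encoder $i$ sends the index of the point $\mathbf V_i$ nearest to $\mathbf Y_i$. This encoder is convex.

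The cosine of the angle between a fixed vector and a uniform point exceeds $t\in(0,1)$ with probability $(1-t^2)^{n/2+o(n)}$ [22]. So the mean $\alpha_{i,n}$ of the largest cosine tends to $\alpha_i$. (If $R_i=0$, both are zero.)

Given the sources, the $\mathbf V_i$ are independent. By rotational symmetry their conditional means are $\alpha_{i,n}\bar{\mathbf Y}_i$, where $\bar{\mathbf Y}_i=\sqrt n\,\mathbf Y_i/\|\mathbf Y_i\|$. Moreover,
$$E\|\bar{\mathbf Y}_i-\mathbf Y_i\|^2\le \tfrac1nE\big(n-\|\mathbf Y_i\|^2\big)^2=2.$$
It follows that
$$\tfrac1nE\langle\mathbf V_i,\mathbf Y_j\rangle\to\alpha_iEY_iY_j,\qquad\tfrac1nE\langle\mathbf V_i,\mathbf X\rangle\to\alpha_iEY_iX,$$
$$\tfrac1nE\langle\mathbf V_i,\mathbf V_j\rangle\to\alpha_i\alpha_jEY_iY_j\quad(i\ne j),\qquad\tfrac1n\|\mathbf V_i\|^2=1.$$
These limits are the corresponding second moments of the scalar variables $V_i$.

Let the decoder apply, in each coordinate, the linear minimum mean squared error estimator of the scalar model. Its error matrix, averaged over codebooks, is a fixed linear function of the normalized second moments. It therefore converges to the stated matrix. The lemma follows because the achievable set is closed and convex. $\square$

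The channel from $Y_i$ to $V_i$ has signal-to-noise ratio $e^{2R_i}-1$. For $L=1$, Lemma 13 thus achieves $d_\nu(R)$. Time-sharing between the rates $0$ and $r_\nu$ achieves the linear part of $d_\nu^*$.

Finally, $d_\nu(R)=\nu/(1+\nu q)>\nu e^{-2R}$ for $R>0$. The strict inequality extends to the linear part by convexity of $e^{-2R}$. This completes the proof of Theorem 5. $\square$

For Corollary 6, append to the message the index of the convex piece containing $\mathbf Y$. The new encoder is convex, has entropy at most $H(U)+\ln k$, and allows the same reconstruction. The bound now follows from (9). Since $d_\nu^*$ is continuous and $d_\nu^*(R)>\nu e^{-2R}$, the distortion can approach $\nu e^{-2R}$ only if $n^{-1}\ln k$ stays bounded away from zero. $\square$

*Remark.* Real encoders come within $\frac12\log_2(\pi e/6)<0.255$ bit of Theorem 5. Take $\mathbf G=I$ and a subtractively dithered uniform quantizer with step $\Delta=\sqrt{12/q}$. Its error $N_0$ is independent of the sources and has variance $1/q$. Its entropy given the dither is $h(Y+N_0)-\ln\Delta$ [23], which is at most $R+\frac12\ln(\pi e/6)$. Linear decoding gives distortion $d_\nu(R)$, and time-sharing amounts to deleting rows of $\mathbf G$.

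## VI. Generalization to Source Networks: Proof of Theorem 7 and Theorem 8

We reduce the network to single encoders by revealing a vector that makes the sources conditionally independent. This device and the estimation argument below come from the converses for unrestricted Gaussian codes in [24], [25]. The new input is (9).

**Lemma 14.** *Let $\Sigma$ be as in Theorem 7, and let $\Lambda=\operatorname{diag}(\nu_i)\preceq\Sigma$ with $0<\nu_i<1$. If convex codes achieve $K$ at rates $R_i\ge0$, then*
$$K\succeq\Big(\Sigma^{-1}+\operatorname{diag}\Big(\frac1{d^*_{\nu_i}(R_i)}-\frac1{\nu_i}\Big)\Big)^{-1}.$$

**Proof:** The right side is continuous and nonincreasing in the rates. So it suffices to treat a single code with rates $R_i$, messages $U_i$ and error matrix $K$.

Realize the sources as $\mathbf Y=\mathbf S+\mathbf N$, where $\mathbf S$ and $\mathbf N$ are independent and have i.i.d. Gaussian columns with covariances $\Sigma-\Lambda$ and $\Lambda$. Let $\Gamma$ be the error matrix of $E[\mathbf Y|\mathbf S,U_1,\dots,U_L]$.

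Given $\mathbf S$, the pairs $(\mathbf Y_i,U_i)$ are independent, and the law of the $i$-th pair depends only on the row $\mathbf S_i$. So $\Gamma$ is diagonal, and (9) gives
$$\Gamma_{ii}\ge d^*_{\nu_i}(R_i)>0.\tag{10}$$
Every estimate based on $\mathbf S$ and the messages has error matrix $\succeq\Gamma$. In particular, $K\succ0$.

Put $T=\Lambda^{-1}-\Sigma^{-1}\succeq0$ and
$$\mathbf Z=\Lambda^{-1}\mathbf S-T\mathbf Y=\Sigma^{-1}\mathbf Y-\Lambda^{-1}\mathbf N.$$
The columns of $\mathbf Z$ have covariance $T$ and are uncorrelated with $\mathbf Y$. Being jointly Gaussian with $\mathbf Y$, the matrix $\mathbf Z$ is independent of $\mathbf Y$, and hence of $\mathbf Y-\hat{\mathbf Y}$.

Let $M=(K^{-1}+T)^{-1}$, and consider the estimate
$$\hat{\mathbf Y}+M(\Lambda^{-1}\mathbf S-T\hat{\mathbf Y}).$$
Since $I-MT=MK^{-1}$, its error is $MK^{-1}(\mathbf Y-\hat{\mathbf Y})-M\mathbf Z$. Its error matrix is therefore $MK^{-1}M+MTM=M$. Hence $\Gamma\preceq M$, or equivalently
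$$K^{-1}\preceq\Sigma^{-1}+\Gamma^{-1}-\Lambda^{-1}.$$
Together with (10), this proves the lemma. $\square$

We turn to Theorem 7. Lemma 13 shows that $K_0$ is achievable. There are two cases.

**Case I: $\Sigma\succeq B$.** Apply Lemma 14 with $\nu_i=\beta(R_i)\in(0,1/2)$. Then $r_{\nu_i}=R_i$, so
$$\frac1{d^*_{\nu_i}(R_i)}-\frac1{\nu_i}=e^{2R_i}-1.$$
Thus every achievable $K$ satisfies $K\succeq K_0$.

**Case II: $w^T(\Sigma-B)w<0$ for some vector $w$.** Let $t\ge1$. On a fraction $1/t$ of the samples use Lemma 13 with rates $tR_i$, and on the others send nothing. At the rates $R_i$, this achieves
$$K(t)=\Big(1-\frac1t\Big)\Sigma+\frac1t\big(\Sigma^{-1}+Q(t)\big)^{-1},\qquad Q(t)=\operatorname{diag}(e^{2tR_i}-1).$$
We have $K(1)=K_0$. The definition of $\beta$ gives $Q'(1)=Q+QBQ$. Expanding $K_0^{-1}\Sigma K_0^{-1}-K_0^{-1}$ gives
$$\Sigma-K_0=K_0(Q+Q\Sigma Q)K_0.$$
Therefore
$$K'(1)=\Sigma-K_0-K_0Q'(1)K_0=K_0Q(\Sigma-B)QK_0.$$
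The rates are positive, so $Q$ is invertible. For $c=(QK_0)^{-1}w$ we get $c^TK'(1)c<0$. Hence $c^TK(t)c<c^TK_0c$ for $t$ slightly larger than $1$. This completes the proof of Theorem 7. $\square$

For Theorem 8, put $\nu=1-\rho$ and $c=(1,-1)^T$. Then $\Sigma\succeq\nu I$ and $\Sigma c=\nu c$. The best estimate of the difference is the difference of the conditional means, so the quantity to minimize is $c^TKc$. Lemma 14 with $\Lambda=\nu I$ gives
$$c^TKc\ge2d_\nu^*(R).$$
Lemma 13 achieves $c^T(\Sigma^{-1}+qI)^{-1}c=2d_\nu(R)$. Time-sharing, with both encoders silent on the same samples, achieves $2d_\nu^*(R)$. $\square$

Theorem 4 also extends to networks. Suppose that $Y_1,\dots,Y_L$ have finite variances and finite joint differential entropy. Revealing all sources other than $Y_i$ to the decoder gives the setting of that theorem. So a convex encoder $i$ needs rate $R_{Y_i}(D_i)-o(1)$ as its distortion $D_i$ tends to zero, whatever the other encoders send.

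## VII. Conclusion

Over finite alphabets, RSWCs obtain the gain of binning from convex cells. For sources with finite variance and finite conditional differential entropy, this gain vanishes at high resolution for every convex code. For a Gaussian pair, convex codes do exactly as well as ordinary quantization with time-sharing.

Three questions remain open. When $\Sigma\not\succeq B$, we have the outer bound of Lemma 14 and the exact result of Theorem 8, but not the whole achievable region. We have not determined where the best real encoder lies within the gap of $0.255$ bit left by the remark in Section V. Finally, our bounds do not address lossy coding of finite-alphabet sources with side information.

## Appendix: Proof of Lemma 11

Taylor's formula, applied to $(1+q)\ln(1+q)-q$, gives
$$\beta(R)=\int_0^1\frac{1-s}{1+qs}\,ds.$$
So $\beta$ decreases strictly and continuously from $1/2$ to $0$.

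Write $d=d_\nu$. Direct differentiation gives
$$d'=-2e^{2R}d^2<0,\qquad d''=4e^{2R}(e^{2R}-\tau)d^3.\tag{11}$$
If $\nu\ge1/2$, then $\tau\le1$ and $d_\nu^*=d$ is convex, as required.

Now let $\nu<1/2$, and let $m(R)=(d(R)-\nu)/R$ be the slope of the chord from $(0,\nu)$. We have $\nu-d=(q+\nu q^2)d^2$ and $Rd'=-(1+q)\ln(1+q)\,d^2$. Hence
$$R^2m'(R)=Rd'-d+\nu=q^2d^2\big(\nu-\beta(R)\big).$$
So $m$ attains its minimum at $r_\nu$. The line $\nu+m(r_\nu)R$ therefore lies below $d$ and touches it at $r_\nu$. It follows that the line is tangent there and that $d''(r_\nu)\ge0$. By (11), $d$ is convex on $[r_\nu,\infty)$.

The function $d_\nu^*$ follows this tangent up to $r_\nu$ and follows $d$ afterwards. It thus has all the stated properties. $\square$
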